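# Safe Distributionally Robust Feature Selection for Users Who Collect Their Own Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-sensor system is designed once and later retrained by its users. Safe distributionally robust (DR) feature selection keeps every sensor that an $L_1$-regularized model selects under some reweighting of the development data, with weights in $[1-\Delta,1+\Delta]$. Its guarantee presumes that users retrain on that same dataset. We ask whether the retained sensors also suffice for a user who collects an independent dataset of the same size $n$. We show that the failure probability is at most $\alpha$ once

$$\Delta=(1+o(1))\Big(\delta+2\kappa\sqrt{\log(2d/\alpha)/n}\Big).$$

Here $\delta$ bounds the distribution shift, $d$ is the number of candidate sensors, and $\kappa$ is a ratio of moments. No irrepresentability, eigenvalue or signal-strength condition is needed. Up to logarithmic factors, the retained set may contain $\sqrt n$ sensors for sub-Gaussian regression and classification, and $n$ sensors for Gaussian regression. In the Gaussian case $\kappa<1.75$ and the leading constant is optimal. In contrast, covering the support of the population solution can require a radius of order $\sqrt{d/n}$.

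## 1. Introduction

The sensors of a product are fixed during development, while its prediction model may be retrained after deployment. Hanada et al. (2026) formalize the developer's task through the set $\mathcal S_{\rm DR}$ of features selected under at least one admissible vector of instance weights. Their method, *safe-DRFS*, computes a superset of $\mathcal S_{\rm DR}$. A user who reweights the development data therefore never lacks a sensor.

In practice, a user is likely to collect new data, which are not a reweighting of the old data. We study whether $\mathcal S_{\rm DR}$ protects this user too, and how large the weight radius must be.

One could look for weights that reproduce the user's solution. For a system with $k$ sensors this means matching about $k$ moments, at a radius of order $\sqrt{k/n}$. Our key idea is to use the fact that $\mathcal S_{\rm DR}$ is a union, so that different sensors may be covered by different weights. If a sensor has a non-negligible chance of being selected, concentration of measure places *some* dataset that selects it very near the development data. It is enough to reproduce that dataset's solution. This removes $k$ from the leading term of the radius.

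### Related Works

**DR safe screening.** Safe screening was introduced by El Ghaoui et al. (2012). Its DR versions (Hanada et al., 2024a; 2024b; 2026) certify reweightings of one fixed dataset. Our results give a guarantee on new data to any rule that returns a superset of $\mathcal S_{\rm DR}$.

**Calibration of uncertainty sets.** The closest statistical theory is empirical likelihood (Owen, 1990). For smooth scalar functionals, its asymptotic calibration has one degree of freedom (Duchi et al., 2021). Calibration through optimality conditions has degrees of freedom that grow with the number of parameters (Lam and Zhou, 2017). Namkoong (2026) treats directionally differentiable functionals through fixed-dimensional limits. Blanchet et al. (2019) obtain radii of order $\sqrt{\log d/n}$ for Wasserstein balls, which move the data points. These works target population quantities. We target a discontinuous function of a second sample, in finite samples and growing dimension, using weights alone.

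**Stability of sparse models.** Two samples give the same Lasso support when both recover the true support, which holds under irrepresentability and signal-strength conditions (Zhao and Yu, 2006; Wainwright, 2009). We allow the two supports to differ completely. Stability selection (Meinshausen and Bühlmann, 2010) controls false inclusions, whereas we control omissions.

**Concentration of measure.** We use the sequential coupling from Marton's (1986) proof of the blowing-up lemma. We bound its drift by entropy, in analogy with the stochastic proof of Talagrand's inequality (Lehec, 2013). For Gaussian data we use the concentration inequality for symmetric sets that follows from the functional Santaló inequality (Lehec, 2008; Fathi, 2018).

### Main Contributions

First, we prove a finite-sample guarantee for users with independent data, for the squared and logistic losses (Theorem 3.3). Second, for Gaussian data with arbitrary covariance, we extend it to retained sets of nearly linear size (Theorem 3.4). Third, we show that the Gaussian constant is optimal, that the term $\sqrt{\log d/n}$ is necessary, and that the population support cannot be covered at this rate (Theorem 4.1).

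## 2. Problem Setup

An instance is $z=(x,y)$ with $x\in\mathbb R^d$. For $\beta=(b,b_0)$, let $f_\beta(x)=x^\top b+b_0$ and $\operatorname{supp}\beta=\{j\in[d]:b_j\ne0\}$. The loss is either $\ell(y,t)=(t-y)^2$, or $\ell(y,t)=\log(1+e^{-yt})$ with $y\in\{-1,1\}$. Fix any $\lambda>0$. For a dataset $Z=(z_1,\dots,z_n)$, put

$$J_Z^{(w)}(\beta)=\sum_{i\in[n]}w_i\,\ell(y_i,f_\beta(x_i))+\lambda\|b\|_1 ,$$

and write $J_Z$ when all weights equal one.

**Development phase.** The developer observes $Z\sim P^n$ and chooses $\Delta\in[0,1)$. Following Hanada et al. (2026), let

$$\mathcal W_\Delta=\Big\{w\in[1-\Delta,1+\Delta]^n:\sum_iw_i=n\Big\}.$$

The set $\mathcal S_{\rm DR}(Z)$ is the union of the supports of all minimizers of $J_Z^{(w)}$ over $w\in\mathcal W_\Delta$.

**Deployment phase.** A user draws $Z'\sim Q^n$ independently of $Z$, where

$$|dQ/dP-1|\le\delta\le1/2 .$$

This includes covariate shift, but the density ratio may also depend on $y$. Let $\mathcal S(Z')$ be the support of the minimizer of $J_{Z'}$. If there are several minimizers, take the union of the supports of the sparsest ones.

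**Failure probability.** For a sensor budget $k\in[d]$, define

$$\mathrm{Fail}_k=\Pr\big(|\mathcal S_{\rm DR}(Z)|\le k\ \text{ and }\ \mathcal S(Z')\not\subseteq\mathcal S_{\rm DR}(Z)\big).$$

This bounds the probability that a safe rule returns at most $k$ sensors and the user cannot attain the optimum with them. For $k=d$ the first condition is vacuous.

**Notation.** Let $n\ge3$ and $\alpha\in(0,1)$, and put

$$L=\log(2d/\alpha),\qquad K=k\log(dn)+L,\qquad\theta=\delta+\sqrt{L/n}.$$

We write $E_P$ and $E_Q$ for population means and $E_Z$ for the empirical mean. The $L_2$ norm $\|\cdot\|$, the standard deviation $\sigma(\cdot)$ and the Orlicz norms $\|\cdot\|_{\psi_1},\|\cdot\|_{\psi_2}$ refer to $P$. Euclidean length is $|\cdot|$. The mean absolute deviation about the median is

$$m(g)=\min_{\mu\in\mathbb R}E_P|g-\mu|,$$

and $m_Q,m_Z$ are defined likewise. These are seminorms that vanish on constants.

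## 3. Proposed Method: Enlarging the Weight Radius

The method is to run a safe rule with a radius $\Delta$ slightly larger than $\delta$. In this section we determine a sufficient enlargement.

### 3.1 Reproducing Another Dataset by Weights

The seminorm $m$ measures the effect of bounded reweighting:

$$\max_{w\in\mathcal W_\Delta}\frac1n\sum_iw_ig(z_i)=E_Zg+\Delta\,m_Z(g),\qquad|E_Qg-E_Pg|\le\delta\,m(g).\tag{1}$$

The identity is linear programming duality, and the inequality follows by subtracting a median from $g$. We apply (1) to the directional derivatives of the loss,

$$g_{\beta,v}(z)=\ell'(y,f_\beta(x))\,f_v(x).$$

A *$T$-minimizer* is a minimizer among parameters supported in $T\subseteq[d]$.

**Lemma 3.1.** *Let $Z,Z'$ be datasets of size $n$, each containing both labels in the logistic case, and let $|\mathcal S_{\rm DR}(Z)|\le k$. Suppose that*

$$E_{Z'}g_{\beta,v}-E_Zg_{\beta,v}\le\Delta\,m_Z(g_{\beta,v})\tag{2}$$

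*whenever $|T|\le2k$, $\beta$ is a $T$-minimizer of $J_{Z'}$, and $\operatorname{supp}v\subseteq T$. Then $\mathcal S(Z')\subseteq\mathcal S_{\rm DR}(Z)$.*

The proof is in Appendix A.2. The lemma does not assume that the user's solution is sparse.

### 3.2 Finding Nearby Datasets

For independent $Z$ and $Z'$, uniform convergence gives (2) only at radius $\delta+O(\sqrt{K/n})$. We use Lemma 3.1 differently. Consider the events "the user selects $j$" and "the developer removes $j$ and meets the budget". The lemma says that *no* pair of datasets from these two events satisfies (2). The next lemma will show that the product of their probabilities is then small.

**Lemma 3.2.** *Let $1\le\kappa\le\Gamma$. Let $\mathcal H$ be a finite class with $\log|\mathcal H|\le\Gamma K$, whose members satisfy $\|h\|_{\psi_1}\le\Gamma$ and $\sigma(h)\le\kappa$. If $Q^n(A)P^n(B)\ge e^{-L}$, then there are $Z'\in A$ and $Z\in B$ such that, for all $h\in\mathcal H$,*

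$$E_{Z'}h-E_Zh\le E_Qh-E_Ph+\kappa\sqrt{\frac{(4+2\delta)L}{n}}+C\log n\left(\sqrt{\frac{\theta K}{n}}+\frac Kn\right).$$

*The constant $C$ depends only on $\Gamma$.*

The proof is in Appendix A.3. The size of the class enters only the remainder.

### 3.3 Safeness for Independent Data

We first assume the following for some $\Lambda\ge1$.

- **(A1)** $\|y\|_{\psi_2}\le\Lambda$, and $\|f_\beta\|_{\psi_2}\le\Lambda\|f_\beta\|$ whenever $|\operatorname{supp}\beta|\le2k$.
- **(A2)** $\min_uE_P[\,|y-u|\mid x]\ge1/\Lambda$ almost surely.

Condition (A1) allows $x$ to be any affine image of a vector with independent standardized sub-Gaussian coordinates, so it does not restrict correlations. Condition (A2) says that responses are noisy. The linear model may be misspecified.

Let $\mathcal G$ consist of the functions $g_{\beta,v}$ with

$$|\operatorname{supp}\beta\cup\operatorname{supp}v|\le2k,\qquad\|f_v\|=1,\qquad E_P\ell(y,f_\beta)\le4E_P\ell(y,0),$$

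and put $\kappa=\sup_{g\in\mathcal G}\sigma(g)/m(g)$.

**Theorem 3.3.** *Assume (A1) and (A2), with either loss, and let $\varepsilon=\sqrt{K\log^2n/(n\theta)}$. There is a constant $C$, depending only on $\Lambda$, such that $1\le\kappa\le C$ and the following holds. If $\varepsilon\le1/C$ and*

$$\Delta\ge(1+C\varepsilon)\Big(\delta+2\kappa\sqrt{L/n}\Big),\tag{3}$$

*then $\mathrm{Fail}_k\le\alpha$.*

The proof is in Appendix A.4. We have $\varepsilon\to0$ when $K\log^2n=o(n\delta+\sqrt{nL})$.

For Gaussian data, $K=o(n)$ is enough. Let $M(\rho)=m(XY)$ for standard jointly normal $X,Y$ with correlation $\rho$, and define

$$\kappa_{\rm G}=\max_{0\le\rho\le1}\frac{\sqrt{1+\rho^2}}{M(\rho)}.$$

**Theorem 3.4.** *Let the loss be squared, let $P$ be any Gaussian law of $(x,y)$, possibly singular, and let $\varepsilon=\sqrt{K/n}$. There is an absolute constant $C$ such that, if $\varepsilon\le1/C$ and*

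$$\Delta\ge(1+C\varepsilon)\Big(\delta+2\kappa_{\rm G}\sqrt{L/n}\Big),\tag{4}$$

*then $\mathrm{Fail}_k\le\alpha$. Moreover, $1.64<\kappa_{\rm G}<1.75$.*

The proof is in Appendix A.5.

Both theorems allow $d\gg n$. Their only sparsity requirement is the budget, which the developer can check on the output of the safe rule. A user with $n'<n$ instances is handled by running the rule on $n'$ of the development instances.

The enlarged radius is compatible with the usual order of $\lambda$. For a column $x_{:j}$ and a residual vector $e$, both of length $O(\sqrt n)$, reweighting changes $\sum_iw_ix_{ij}e_i$ by $O(n\Delta)$. When $\delta=0$, this is $O(\sqrt{nL})$.

## 4. Lower Bounds

Let $\Phi$ be the standard normal distribution function.

**Theorem 4.1.** *Consider the squared loss and Gaussian laws $P$.*

*(i) Fix $\eta\in(0,1)$ and $k=d=1$. Let $\delta\to0$, $\alpha\to0$ and $L=o(n)$. There are $P$, admissible $Q_n$ and $\lambda_n$ for which the radius*

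$$\Delta=(1-\eta)\Big(\delta+2\kappa_{\rm G}\sqrt{L/n}\Big)$$

*gives $\mathrm{Fail}_1>\alpha$ for all large $n$.*

*(ii) Fix $d$, let $Q=P$, and let $\sqrt n\,\Delta\to\pi s$ with $s\ge0$. Then*

$$\liminf_{n\to\infty}\ \sup_{P,\lambda}\ \mathrm{Fail}_d\ \ge\ 1-\big(1-\Phi(-s)^2\big)^d .$$

*(iii) Let $d=2r+1$ with $r\le n$, and let $\Delta<\frac16\sqrt{r/n}$. There are $P$ and $\lambda$ for which the population objective $\mathbb EJ_Z$ selects exactly one sensor, and $\mathcal S_{\rm DR}(Z)$ omits it with probability at least $1-Ce^{-cr}$. Here $C,c>0$ are absolute.*

The proof is in Appendix A.6.

Part (i) shows that (4) cannot be reduced by any constant factor. In (ii), the bound tends to one for $s=(1-\eta)\sqrt{\log d}$ as $d\to\infty$. Thus a radius of about $\pi\sqrt{\log d/n}$ is needed even without shift, while (4) has leading constant below $3.5$. The experiments of Hanada et al. (2026) use $n\Delta\lesssim1$. This corresponds to $s=0$, where the lower bound for the exact set $\mathcal S_{\rm DR}$ is $1-(3/4)^d$.

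Part (iii) shows that a user with unlimited data can be harder to serve than a user with $n$ instances. For $d\approx n/\log^2n$ and fixed $\alpha$, the second user is covered at radius $O(\sqrt{\log n/n})$. The first can require a radius of order $1/\log n$.

## 5. Conclusions and Future Works

Safeness under reweighting implies safeness for an independent sample of the same size, at an additional radius of order $\sqrt{\log d/n}$. This gives a statistical rule for choosing the radius in DR feature selection.

We have not evaluated the constant $C$ in the lower-order factor, and we do not prove that the range $K=o(n)$ extends beyond Gaussian data. How many sensors a particular computable rule removes at the enlarged radius is a separate question.

## References

- Blanchet, J., Kang, Y. and Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.* 56.
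- Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications.* Springer.
- Duchi, J., Glynn, P. and Namkoong, H. (2021). Statistics of robust optimization: a generalized empirical likelihood approach. *Math. Oper. Res.* 46.
- El Ghaoui, L., Viallon, V. and Rabbani, T. (2012). Safe feature elimination for the Lasso and sparse supervised learning problems. *Pac. J. Optim.* 8.
- Fathi, M. (2018). A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. arXiv:1806.06389.
- Hanada, H. et al. (2024a). Distributionally robust safe screening. arXiv:2404.16328.
- Hanada, H. et al. (2024b). Distributionally robust safe sample elimination under covariate shift. arXiv:2406.05964.
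- Hanada, H., Akahane, S., Hashimoto, N., Takeno, S. and Takeuchi, I. (2026). Safe distributionally robust feature selection under covariate shift. arXiv:2603.16062.
- Lam, H. and Zhou, E. (2017). The empirical likelihood approach to quantifying uncertainty in sample average approximation. *Oper. Res. Lett.* 45.
- Lehec, J. (2008). The symmetric property (τ) for the Gaussian measure. *Ann. Fac. Sci. Toulouse* 17.
- Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.
- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32.
- Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72.
- Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.
- Owen, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* 18.
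- Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
- Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using ℓ₁-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.
- Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *JMLR* 7.

## A. Proofs

Positive constants $C,c$ may change between occurrences. They depend only on the parameters allowed in the statement being proved. All data lie in the support of $P$, where an affine function of norm zero vanishes.

### A.1 Lemmas to be Used

We use the following published facts. Here $\gamma$ is a standard Gaussian measure and $F^t=\{\xi:\operatorname{dist}(\xi,F)\le t\}$.

- **Symmetric concentration** (Lehec, 2008; Fathi, 2018, Theorem 4.1). If $B=-B$, then $\gamma(B)\,(1-\gamma(B^t))\le e^{-t^2/2}$.
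- **Isoperimetry** (Borell, 1975). We have $\gamma(F^t)\ge\Phi(\Phi^{-1}(\gamma(F))+t)$.
- **Strassen's theorem** (1965). If $Q(F)\le\gamma(F^t)$ for every closed $F$, then $Q$ and $\gamma$ have a coupling at distance at most $t$ almost surely.

Bernstein's inequality and the net estimates are as in Vershynin (2018, Chapters 2 and 4).

For each of the at most $d^{2k}$ sets $T$ of size $\min(2k,d)$, let $V_T$ be the span of $1$, $y$ and $\{x_j:j\in T\}$.

**Lemma A.1.** *Suppose $K\le n$ and $\|f\|_{\psi_2}\le C\|f\|$ on every $V_T$. Let $F:\mathbb R^3\to\mathbb R$ satisfy $F(0)=0$ and*

$$|F(u)-F(u')|\le C(1+|u|+|u'|)\,|u-u'|.$$

*Let $\mathcal F$ be a class of functions $F(f_1,f_2,f_3)$, with the $f_i$ in a common $V_T$ and $\|f_i\|\le C$.*

*Then there are $\mathcal N\subseteq\mathcal F$ with $\log|\mathcal N|\le CK$ and a map $g\mapsto h_g\in\mathcal N$ with $E_P|g-h_g|\le C/n$, for which the following holds. For $\Pi\in\{P,Q\}$ and $Z\sim\Pi^n$, with probability at least $1-\alpha/8$, all $g\in\mathcal F$ satisfy*

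$$E_Z|g-h_g|\le\frac Cn,\qquad|E_Zg-E_\Pi g|\le C\sqrt{\frac Kn},\qquad m_Z(g)\ge m_\Pi(g)-C\sqrt{\frac Kn}.\tag{5}$$

*Proof.* Since $Q\le\frac32P$, the Orlicz bounds also hold under $Q$, up to constants. Consider any $e^{CK}$ functions of bounded $\psi_1$ norm. As $L\le K\le n$, Bernstein's inequality puts all their empirical means within $C\sqrt{K/n}$ of their expectations, except with probability $\alpha/16$.

First apply this to $f^2$, for $f$ in $1/4$-nets of the unit spheres of the $V_T$. It gives $E_Zf^2\le C\|f\|^2$ on every $V_T$.

Next, for each $T$, take a $1/n$-net of the admissible triples. It has at most $(Cn)^{6k+6}$ elements, and these nets define $\mathcal N$. Cauchy–Schwarz gives both bounds on $|g-h_g|$. It also gives $E_Z|g|\le C$, so all empirical medians lie in a fixed bounded interval.

Finally, apply Bernstein's inequality to $h$ and $|h-\mu|$, for $h\in\mathcal N$ and $\mu$ in a $1/n$-grid of that interval. Approximating $g$ by $h_g$ gives (5). ∎

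### A.2 Proof of Lemma 3.1

Put $T_0=\mathcal S_{\rm DR}(Z)$. We first prove a claim: *if $T\supseteq T_0$ and $|T|\le2k$, then every $T$-minimizer $\beta$ of $J_{Z'}$ is supported in $T_0$.*

The weighted gradients

$$\frac1n\sum_iw_i\,\ell'(y_i,f_\beta(x_i))\,(x_{i,T},1),\qquad w\in\mathcal W_\Delta,$$

form a compact convex set. By (1), its support function is $v\mapsto E_Zg_{\beta,v}+\Delta m_Z(g_{\beta,v})$. By (2), it contains the corresponding unweighted gradient on $Z'$.

Hence, for some $w\in\mathcal W_\Delta$, the parameter $\beta$ satisfies the optimality conditions for a $T$-minimizer of $J_Z^{(w)}$. This objective has an unrestricted minimizer, which is supported in $T_0\subseteq T$. So $\beta$ is an unrestricted minimizer too, and $\operatorname{supp}\beta\subseteq T_0$. This proves the claim.

Now let $\beta^0$ be a $T_0$-minimizer of $J_{Z'}$. By the claim, it is also a $(T_0\cup\{j\})$-minimizer for every $j$. It therefore satisfies the optimality condition in every coordinate and minimizes $J_{Z'}$. Thus every sparsest minimizer $\beta$ of $J_{Z'}$ uses at most $k$ features. Applying the claim with $T=T_0\cup\operatorname{supp}\beta$ finishes the proof. ∎

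### A.3 Proof of Lemma 3.2

Let $L_A=-\log Q^n(A)$ and $L_B=-\log P^n(B)$, so that $L_A+L_B\le L$.

**Coupling.** Generate $Z'\sim Q^n(\cdot\mid A)$ and $Z\sim P^n(\cdot\mid B)$ one coordinate at a time. Let $\nu_i'$ and $\nu_i$ be the conditional laws of $z_i'$ and $z_i$ given their respective pasts. Draw $(z_i',z_i)$ from a maximal coupling of these laws. Put

$$a_i=\mathrm{KL}(\nu_i'\|Q),\qquad b_i=\mathrm{KL}(\nu_i\|P),\qquad p_i=\Pr(z_i'\ne z_i\mid\text{past}).$$

The chain rule gives $\mathbb E\sum_ia_i=L_A$ and $\mathbb E\sum_ib_i=L_B$. Pinsker's inequality gives $p_i\le\sqrt{a_i/2}+\delta/2+\sqrt{b_i/2}$. By Cauchy–Schwarz,

$$\mathbb E\sum_ip_i\le n\delta/2+\sqrt{nL}\le n\theta.\tag{6}$$

**Truncation.** Let $\bar h$ be $h$ clipped to $[-R,R]$, where $R=\Gamma\log n$, and let $\tau_h=|h-\bar h|$. Under either $P$ or $Q$, the mean of $e^{\tau_h/\Gamma}$ is at most $1+3/n$. Hence $E_P\tau_h,E_Q\tau_h\le C/n$, and

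$$\mathbb E\exp\Big(\max_h\sum_i\tau_h(z_i)/\Gamma\Big)\le e^{L_B}|\mathcal H|(1+3/n)^n .$$

Jensen's inequality gives $\mathbb E\max_h\sum_i\tau_h(z_i)\le CK$. The same holds for $Z'$. It remains to bound the sum of $D_i=\bar h(z_i')-\bar h(z_i)$.

**Drift.** Clipping does not increase variance, so $\operatorname{Var}_Q\bar h\le s^2:=(1+\delta)\kappa^2$. Taylor's formula and the $\psi_1$ bound give

$$\log E_Qe^{t(\bar h-E_Q\bar h)}\le t^2s^2/2+Ct^3\qquad(0\le t\le c).$$

The variational inequality for relative entropy then gives

$$E_{\nu_i'}\bar h-E_Q\bar h\le a_i/t+ts^2/2+Ct^2 .$$

Take $t=\min(c,\sqrt{2a_i}/s)$, the case $a_i=0$ being trivial. Since $1\le s\le C$, the right side is at most $s\sqrt{2a_i}+Ca_i$. Applying the same argument to $-\bar h$ under $P$ yields

$$\mathbb E[D_i\mid\text{past}]-(E_Q\bar h-E_P\bar h)\le\kappa\sqrt{2(1+\delta)a_i}+\kappa\sqrt{2b_i}+C(a_i+b_i).$$

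The right side does not depend on $h$. Its sum over $i$ has expectation at most

$$\kappa\sqrt{2n}\Big(\sqrt{(1+\delta)L_A}+\sqrt{L_B}\Big)+CL\le\kappa\sqrt{(4+2\delta)nL}+CL .$$

**Martingale.** Let $M_h=\sum_i(D_i-\mathbb E[D_i\mid\text{past}])$. We have $|D_i|\le2R\,\mathbf 1\{z_i'\ne z_i\}$, and $e^u\le1+u+u^2$ for $|u|\le1$. Therefore, for $0<t\le1/(2R)$,

$$\mathbb E\exp\Big(tM_h-4t^2R^2\sum_ip_i\Big)\le1 .$$

Summing over $h$ and using Jensen's inequality and (6) gives

$$\mathbb E\max_hM_h\le\Gamma K/t+4tR^2n\theta .$$

For $t=(2R)^{-1}\min(1,\sqrt{K/(n\theta)})$, this is at most $C\log n\,(K+\sqrt{Kn\theta})$.

Add the three estimates and divide by $n$. The expectation of $\max_h[E_{Z'}h-E_Zh-(E_Qh-E_Ph)]$ is then at most the asserted bound. Some outcome in $A\times B$ does not exceed this expectation. ∎

### A.4 Proof of Theorem 3.3

If $L>n$, then $\theta\le\frac32\sqrt{L/n}$ and $\varepsilon^2\ge2/3$. So for small $\varepsilon$ we have $L\le n$, $\theta\le3/2$ and $\sqrt{K/n}\le2\varepsilon$.

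**The class $\mathcal G$.** Both losses satisfy $\ell'(y,t)=\varphi(t)-c_0y$ with $\varphi$ Lipschitz and $\varphi(0)=0$. For the squared loss, $\varphi(t)=2t$ and $c_0=2$. For the logistic loss, $\varphi(t)=\frac12\tanh(t/2)$ and $c_0=\frac12$.

By (A1) and Hölder's inequality, $E_P|f_v|\ge c\|f_v\|$. Conditioning on $x$ and using (A2) gives

$$m(g_{\beta,v})\ge c_0E_P|f_v|/\Lambda\ge c\qquad(g_{\beta,v}\in\mathcal G).\tag{7}$$

Put $\ell_0=E_P\ell(y,0)$, so that $c\le\ell_0\le C$. The risk restriction in $\mathcal G$ implies $\|f_\beta\|\le C$. For the squared loss this is the triangle inequality. For the logistic loss it follows from

$$E_P\ell(y,f_\beta)\ge E_P(-yf_\beta)_+\ge E_P|f_\beta|/(2\Lambda).$$

Thus $\|g\|_{\psi_1}\le C$ on $\mathcal G$, and (7) gives $1\le\kappa\le C$.

For $f=ay+f_\beta\in V_T$, condition (A2) gives $|a|\le\Lambda\|f\|$. Hence $\|f_\beta\|\le C\|f\|$ and $\|f\|_{\psi_2}\le C\|f\|$. So Lemma A.1 applies to $\mathcal G$, with $F(u)=(\varphi(u_1)-c_0u_2)u_3$.

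Call $Z$ or $Z'$ *good* if it satisfies (5) for its own law and, in the logistic case, contains both labels. By (A2), a label is missing with probability at most $Ce^{-cn}$. So both datasets are good except with probability $\alpha/2$.

**Restricted minimizers.** Let $Z'$ be good, and let $\beta$ be a $T$-minimizer of $J_{Z'}$ with $|T|\le2k$. We show that $E_P\ell(y,f_\beta)\le4\ell_0$.

Otherwise, some $\beta_1=t\beta$ with $0<t<1$ has risk exactly $4\ell_0$. By convexity,

$$E_Qg_{\beta_1,\beta_1}\ge E_Q\ell(y,f_{\beta_1})-E_Q\ell(y,0)\ge2\ell_0-\tfrac32\ell_0\ge c .$$

The function $g_{\beta_1,\beta_1}$ is a bounded multiple of a member of $\mathcal G$, so (5) gives $E_{Z'}g_{\beta_1,\beta_1}>0$. Then $s\mapsto J_{Z'}(s\beta_1)$ is strictly increasing for $s\ge1$, which contradicts the choice of $\beta$. It therefore suffices to check (2) on $\mathcal G$.

**One feature.** Define

$$A_j=\{Z'\text{ good}:j\in\mathcal S(Z')\},\qquad B_j=\{Z\text{ good}:|\mathcal S_{\rm DR}(Z)|\le k,\ j\notin\mathcal S_{\rm DR}(Z)\}.$$

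Suppose $Q^n(A_j)P^n(B_j)\ge e^{-L}$, and apply Lemma 3.2 to $\{h/m(h):h\in\mathcal N\}$. Its remainder is at most $C\varepsilon\theta$. Also $\sqrt{(4+2\delta)L/n}\le2\sqrt{L/n}+C\varepsilon\theta$ and $1/n\le\varepsilon\theta$.

Using (1), (5) and (7), we obtain $Z'\in A_j$ and $Z\in B_j$ such that, for all $g\in\mathcal G$,

$$E_{Z'}g-E_Zg\le\Big(\delta+2\kappa\sqrt{L/n}+C\varepsilon\theta\Big)m(g)\le(1+C\varepsilon)\Big(\delta+2\kappa\sqrt{L/n}\Big)m_Z(g).$$

By (3) and Lemma 3.1, $j\in\mathcal S_{\rm DR}(Z)$, a contradiction. Independence now gives

$$\mathrm{Fail}_k\le\alpha/2+\sum_jQ^n(A_j)P^n(B_j)\le\alpha/2+de^{-L}=\alpha .\qquad∎$$

### A.5 Proof of Theorem 3.4

Write $z=z_0+D\xi$ with $D$ injective and $\xi\sim\gamma$ under $P$, and identify $z$ with $\xi$. Then $V_T=\{a^\top\xi+a_0:a\in H_T,\ a_0\in\mathbb R\}$ for a subspace $H_T$ of dimension at most $2k+1$.

The intercept is not penalized. So for any weights, the optimal coefficients $b$ do not change when the dataset is translated or reflected by $\xi\mapsto-\xi$.

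**The function class.** Up to a positive factor and an additive constant, every nonconstant $g_{\beta,v}$ in (2) has the form

$$g=q+a_3^\top\xi,\qquad q=(a_1^\top\xi)(a_2^\top\xi),\qquad a_i\in H_T,\quad|a_1|=|a_2|,\quad|a_1|^2+|a_3|=1 .$$

The two summands are the even and odd parts of $g$. By the symmetry of $\gamma$, $m(g)\ge\max(m(q),m(a_3^\top\xi))$. Also $\sigma(q)^2=|a_1|^4+(a_1^\top a_2)^2$. It follows that

$$\sigma(q)\le\kappa_{\rm G}m(g),\qquad m(g)\ge c,\qquad E_P|\nabla q|^2=2\sigma(q)^2 .$$

Apply Lemma A.1 with $F(u)=u_1u_2+u_3$ and all $|a_i|\le1$. The function $|\nabla q|^2$ is a bounded combination of three such products. So except with probability $\alpha/8$, all the functions $g$ above satisfy

$$m_Z(g)\ge(1-C\varepsilon)m(g),\qquad E_Z|\nabla q|^2\le2(1+C\varepsilon)\kappa_{\rm G}^2m(g)^2.\tag{8}$$

Call $Z$ good if (8) holds, and define $B_j$ as in Appendix A.4. The class is closed under reflection, so $B_j=-B_j$.

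**Coupling the shift.** Let $F$ be closed, $p=\gamma(F)$ and $p_*=\min(p,1-p)$. Then $Q(F)\le p+\delta p_*$.

The function $u(t)=\Phi(\Phi^{-1}(p)+t)$ satisfies $u'\ge\sqrt{2/\pi}\min(u,1-u)$. While $u\le p+\delta p_*$, this is at least $p_*/\sqrt{2\pi}$. Isoperimetry therefore gives $Q(F)\le\gamma(F^{3\delta})$.

By Strassen's theorem, we may attach to $Z'$ a sample $\tilde Z\sim\gamma^n$ such that the pairs $(\xi_i',\tilde\xi_i)$ are i.i.d. and $e_i=\xi_i'-\tilde\xi_i$ has $|e_i|\le3\delta$. Now

$$g(\xi_i')-g(\tilde\xi_i)=(a_1^\top e_i)(a_2^\top\xi_i')+(a_1^\top\tilde\xi_i)(a_2^\top e_i)+a_3^\top e_i .$$

For bounded $a_i$, this has sub-Gaussian norm at most $C\delta$. It is a bilinear form in $(a_1,a_2)$ plus a linear form in $a_3$, so a union bound over $1/4$-nets applies. Except with probability $\alpha/8$,

$$|E_{Z'}g-E_{\tilde Z}g-(E_Qg-E_Pg)|\le C\delta\varepsilon\tag{9}$$

for all $T$ and all $a_i\in H_T$ with $|a_i|\le2$. Let $A_j$ be the event that (9) holds and $j\in\mathcal S(Z')$.

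**One feature.** Suppose $\Pr(A_j)\gamma^n(B_j)>e^{-L}$. Apply symmetric concentration to $B_j$, with $t$ slightly below $\sqrt{2L}$. It yields an outcome in $A_j$ and a dataset $Z\in B_j$ with

$$\tilde\xi_i=\xi_i+\zeta_i,\qquad\sum_i|\zeta_i|^2\le2L .$$

Let $\bar\zeta$ be the mean of the $\zeta_i$, and let $Z''$ be $Z'$ translated by $-\bar\zeta$. Then $j\in\mathcal S(Z'')$.

Put $g^\flat=g(\cdot-\bar\zeta)$. It differs from $g$ by an affine function whose slope lies in $H_T$ and has length at most $2|\bar\zeta|\le3\varepsilon$. By (9) and (1),

$$E_{Z''}g=E_{Z'}g^\flat\le E_{\tilde Z}g^\flat+\delta m(g)+C\delta\varepsilon .$$

The vectors $\zeta_i^\circ=\zeta_i-\bar\zeta$ sum to zero, and $\sum_i|\zeta_i^\circ|^2\le2L$. The linear part of $g$ therefore cancels, and Cauchy–Schwarz with (8) gives

$$\begin{aligned}E_{\tilde Z}g^\flat-E_Zg&=\frac1n\sum_i\big[\nabla q(\xi_i)^\top\zeta_i^\circ+q(\zeta_i^\circ)\big]\\&\le2(1+C\varepsilon)\kappa_{\rm G}\sqrt{L/n}\;m(g)+2L/n .\end{aligned}$$

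Since $L/n\le\varepsilon\sqrt{L/n}$ and $m(g)\ge c$, conditions (4) and (8) imply (2) for the pair $Z,Z''$. Lemma 3.1 then gives $j\in\mathcal S_{\rm DR}(Z)$, a contradiction. The union bound of Appendix A.4 yields $\mathrm{Fail}_k\le\alpha$.

**The constant.** For independent standard normal $U,V$,

$$M(\rho)=m\big(\tfrac{1+\rho}2U^2-\tfrac{1-\rho}2V^2\big).$$

This function is convex and even, so $M(\rho)\ge M(0)=2/\pi$. Averaging over $V$ gives $M(\rho)\ge\frac{1+\rho}2M(1)$. With $t_0=\Phi^{-1}(3/4)$, we have $M(1)=4t_0\Phi'(t_0)=0.8573\ldots$.

Using the first bound for $\rho\le0.48$ and the second for $\rho\ge0.48$ gives $\kappa_{\rm G}<1.75$. Also $\kappa_{\rm G}\ge\sqrt2/M(1)>1.64$. ∎

### A.6 Proof of Theorem 4.1

Let $\operatorname{Cov}_w$ denote empirical covariance under the probabilities $w_i/n$.

**Part (i).** Let $(x,y)$ be standard jointly normal, with a correlation $\rho$ that attains $\kappa_{\rm G}$. Since $\pi/2<1.64$, we have $\rho>0$. The sensor is selected under $w$ exactly when $|\operatorname{Cov}_w(x,y)|>\lambda/(2n)$.

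Put $g=xy$, with median $\mu$, and write $m=m(g)$, $\sigma=\sigma(g)=\kappa_{\rm G}m$ and $t=\sqrt{L/n}$. Choose

$$\frac{dQ}{dP}=1+\delta\operatorname{sign}(g-\mu),\qquad\frac\lambda{2n}=\rho+\delta m+(1-\eta/2)\sigma t .$$

Then $E_Qg=\rho+\delta m$ and $E_Qx=E_Qy=0$.

For $\Pi\in\{P,Q\}$ and fixed $u$, we have $t^{-2}\log E_\Pi e^{ut(g-E_\Pi g)}\to u^2\sigma^2/2$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998), each of the independent events

$$E_{Z'}g>\rho+\delta m+(1-\eta/3)\sigma t,\qquad E_Zg<\rho-(1-\eta/3)\sigma t$$

has probability $\exp(-(1-\eta/3)^2(1+o(1))L/2)$.

Outside an event of probability $e^{-L}$ for each dataset, Bernstein's inequality puts the empirical means of $x$, $y$, $|x|$, $|y|$, $g$ and $|g-\mu|$ within $Ct$ of their expectations. Removing these exceptions does not change the estimate above.

On the first event, the user's covariance is $E_{Z'}g-O(t^2)>\lambda/(2n)$, so the user selects the sensor. On the second, all weighted means of $x$ and $y$ are $O(\Delta)$. By (1), every $w\in\mathcal W_\Delta$ then satisfies

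$$0<\operatorname{Cov}_w(x,y)\le\rho-(1-\eta/3)\sigma t+(1-\eta+o(1))(\delta m+2\sigma t)<\frac\lambda{2n}.$$

So $\mathcal S_{\rm DR}(Z)$ is empty. Hence $\mathrm{Fail}_1\ge\exp(-(1-\eta/3)^2(1+o(1))L)$, which eventually exceeds $2e^{-L}=\alpha$.

Taking $\rho=1$ instead makes the shift a pure covariate shift, and gives the same conclusion with $1.64$ in place of $\kappa_{\rm G}$.

**Part (ii).** Let $x\sim N(0,I_d)$ and $y=un^{-1/2}\sum_jx_j+\omega$, where $\omega$ is an independent standard normal and $u>s$ is fixed. Take $\lambda=2\sqrt n(u+s)$. The variables $N_j=\sqrt n\,E_Z[x_jy]$ and $N_j'=\sqrt n\,E_{Z'}[x_jy]$ converge jointly to independent $N(u,1)$ variables.

Uniformly over $w\in\mathcal W_\Delta$, the weighted covariance matrix $\Sigma_w$ of $x$ is $I+o_p(1)$. By (1) and $M(0)=2/\pi$, the quantity $c_j=\sqrt n\operatorname{Cov}_w(x_j,y)$ is within $2s+o_p(1)$ of $N_j$.

After the intercept is eliminated, $\tilde b=\sqrt n\,b$ minimizes

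$$\tilde b^\top\Sigma_w\tilde b-2c^\top\tilde b+2(u+s)\|\tilde b\|_1 .$$

Thus $\tilde b=O_p(1)$ uniformly in $w$, and $\tilde b_j\ne0$ exactly when $|c_j-\sum_{l\ne j}(\Sigma_w)_{jl}\tilde b_l|>u+s$. The sum is $o_p(1)$.

Feature $j$ therefore causes a failure if $|N_j|<u-s-o_p(1)$ and $|N_j'|>u+s+o_p(1)$. The limiting events are independent over $j$, and each has probability tending to $\Phi(-s)^2$ as $u\to\infty$. This proves (ii).

**Part (iii).** Let $x_0,\omega,u_1,\dots,u_r$ be independent standard normals, and put $y=x_0+\omega$ and $\lambda=n$. For $0<\tau<1$, the sensors are $x_0$ and

$$x_l^\pm=(1-\tau^2)x_0\pm\tau u_l\qquad(l\in[r]).$$

At the predictor $x_0/2$, the derivatives of the population loss have absolute value $\lambda$ for $x_0$ and $(1-\tau^2)\lambda$ for every other sensor. So the population solution uses exactly $x_0$.

Let $U=(u_{il})\in\mathbb R^{n\times r}$, and let $H\subseteq\mathbb R^n$ be the span of the sample vectors of $1$, $x_0$ and $\omega$. This space is independent of $U$ and almost surely has dimension three.

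The singular values of a standard Gaussian $p\times q$ matrix with $p\ge q$ lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). So with probability at least $1-Ce^{-cr}$,

$$\|U\|_{\rm op}\le3\sqrt n,\qquad|U^\top e|\ge\tfrac12\sqrt r\,|e|\quad\text{for all }e\in H .$$

Fix such a sample, and suppose that $x_0\in\mathcal S_{\rm DR}(Z)$ along a sequence $\tau\to0$. Let $w$ and $e$ be the corresponding weights and residual vector. The optimality condition for $x_0$ is $|2\sum_iw_ie_ix_{i0}|=n$. The conditions for $x_l^\pm$ then force $|\sum_iw_ie_iu_{il}|\le\tau n/2$.

Comparison with $\beta=0$ shows that the minimizers stay bounded. Along a subsequence, we thus obtain limits $w\in\mathcal W_\Delta$ and $e\in H$ with $U^\top(w\circ e)=0$, where $\circ$ is the entrywise product. The coefficient of $\omega$ in $e$ is one, so $e\ne0$. Then

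$$\tfrac12\sqrt r\,|e|\le|U^\top e|=|U^\top((w-\mathbf 1)\circ e)|\le3\sqrt n\,\Delta|e| ,$$

which contradicts $\Delta<\frac16\sqrt{r/n}$.

Hence each such sample omits $x_0$ for all small $\tau$. By Fatou's lemma, a single $\tau>0$ gives the stated probability, after enlarging $C$. ∎
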